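# Dual Approximations on Computed Grids for Convex Control with Independent Constraints

Claude

*Autonomous unpublished manuscript*

Hager [1, 2] estimated the error in finite element approximations to the Lagrange dual of a convex control problem with state and control constraints. On prescribed grids his best $L^2$ order is $3/2$. He obtains order $k$ from multipliers of degree $k-1$, but the proof puts grid points at the breakpoints of the unknown solution and requires the state constraints to switch finitely often.

This paper computes the grid. We assume smooth data, a uniformly convex cost, a Lipschitz solution, and linearly independent binding constraints. The last condition restricts the state constraints to first order. For two of Hager's three schemes we give an iteration that starts from zero and receives no information about junctions. With suitably chosen parameters, it has the following properties.

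- Up to constant factors and a term set by the smoothness of the data, its error is that of the best free-knot spline approximation to the solution.
- For affine state constraints, its error in cost is, in the same sense, the least that the scheme can attain on any grid of comparable size.
- For piecewise smooth solutions, its error after $W$ real-number operations is $O(W^{-k})$. The count includes finding the grid and the multipliers.
- For analytic data and piecewise analytic solutions, a variant with increasing degree converges geometrically.

Neither independence nor the extra smoothness of the data is assumed in [2]. They are the price of computing the grid.

Other dual approximations are analyzed in [3, 5]. For direct discretizations with state constraints, first order estimates are proved in [6, 7]. Junctions are detected numerically in [8]. Trélat and Mortari [9] obtain geometric convergence on analytic arcs, also for constraints of higher order, but they take the arc structure as given and leave simultaneously binding constraints open. We know of no earlier method for this class of problems that is proved to reach every order without information on the junctions.

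Alternating an iteration in function space with coarsening is an idea of Cohen, Dahmen and DeVore [10]. See [11] for instance optimality in $hp$ methods for elliptic equations, and [12] for optimal rates with linear elements in an obstacle problem. Our iteration is Tseng's [13]. The new points are that the monotone state multiplier can be updated exactly on splines, that its degree can be reduced without losing complementarity, and that a global error bound holds although the dual need not be strongly concave.

Section 1 describes the schemes, Section 2 gives two abstract estimates, and Section 3 treats approximation under range and monotonicity restrictions. Section 4 constructs the grids, and Section 5 states and proves the results for control problems.

## 1. The Control Problem and Its Dual Approximations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $\|\cdot\|_T$ for the norm of $L^2(T)$. Let $P_k^N$ be the set of functions that are polynomials of degree less than $k$ on each cell of some grid with at most $N$ cells. The letter $C$ denotes constants independent of the grid and the iteration index.

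The problem is to minimize $J(z)=\int_0^1f(x,u,t)\,dt$ over pairs $z=(x,u)$, with $x$ Lipschitz and $u$ bounded, subject to
$$\dot x=A(t)x+B(t)u,\quad x(0)=x_0,\quad K_c(u,t)\le0,\quad K_s(x,t)\le0 .$$
Throughout, $\nabla_z^2f\ge\alpha I$ with $\alpha>0$, and the components of $K_c$ and $K_s$ are convex in $u$ and $x$. The solution is $z^*$.

The multipliers $\mu=(p,\lambda,\nu)$ are bounded, $\lambda\ge0$, and $\nu$ is nondecreasing and right continuous with $\nu(1)=0$. For Lipschitz $y$ put
$$[\nu,y]=\int_{(0,1]}y\cdot d\nu=-\nu(0^+)\cdot y(0)-\langle\nu,\dot y\rangle. \tag{1.1}$$
The Lagrangian and the complementarity gap are
$$\Lambda(z,\mu)=J(z)+\langle p,\dot x-Ax-Bu\rangle+\langle\lambda,K_c(u)\rangle+[\nu,K_s(x)],$$
$$\gamma(\lambda,\nu)=-\langle\lambda,K_c(u^*)\rangle-[\nu,K_s(x^*)]=J(z^*)-\Lambda(z^*,\mu)\ge0. \tag{1.2}$$
Let $G=\nabla_xK_s(x(t),t)$ and $q=G^T\nu-p$. The first variation of $\Lambda(\cdot,\mu)$, with $x(0)$ fixed, vanishes at $z$ if
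$$\dot q+f_x-A^Tp-\dot G^T\nu=0,\qquad q(1)=0, \tag{1.3}$$
$$f_u-B^Tp+\nabla K_c(u)^T\lambda=0. \tag{1.4}$$

**Method I** is scheme (3.12) of [1, 2]. It applies when $K_s=S(t)x+S_0(t)$. The unknown is $w=(r,\lambda,\nu)$ with $r$ bounded, and $q(t)=-\int_t^1r$. Put $Y(z)=\dot Sx+\dot S_0+S(Ax+Bu)$ and, at each time,
$$h(z)=f(z,t)+r\cdot(x-x_0)+q\cdot(Ax+Bu)+\lambda\cdot K_c(u)-\nu\cdot Y(z).$$
The associated pair $z$ minimizes $h$ pointwise, and the dual value is
$$L(w)=\int_0^1\min h\,dt-\nu(0^+)\cdot K_s(x_0,0).$$
If $\min h$ is replaced by $h(z^*)$, integration by parts turns this expression into $J(z^*)-\gamma$.

**Method II** is scheme (3.13), for general convex $K_s$. The unknown is $(x,\lambda,\nu)$ with $x(0)=x_0$. It is admissible if (1.3)–(1.4) have a bounded solution $(u,p)$. The associated pair is then $z=(x,u)$, and the dual value is $\Lambda(z,\mu)$.

A scheme of order $k$ maximizes the dual value over unknowns for which $r$ (or $\dot x$), $\lambda$ and $\nu$ have degree less than $k$ on each cell of a grid. We allow $\nu$ to jump; see Remark 5.4. Let $E$ be $J(z^*)$ minus the dual value. In both methods, (1.2) and uniform convexity give
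$$E\ge\gamma+\tfrac\alpha2\|z-z^*\|^2. \tag{1.5}$$
Hence a bound for $E$ at one point of a finite element space also bounds the error of every maximizer over that space.

## 2. Abstract Error Estimates

Let $Q$ be a compact box containing $0$ in a Euclidean space. Let $H$ be the $L^2$ space of functions on $(0,1)$ with values in that space, and $H_Q$ the subset with values in $Q$. The projection onto $H_Q$ is denoted by $\operatorname{clip}$.

Certain coordinates are designated *monotone*, and each carries a number $c_i>0$. Let $M$ consist of the $w\in H_Q$ whose monotone coordinates are nondecreasing. Define
$$\psi(w)=-\sum_{i\text{ monotone}}c_iw_i(0^+)\quad(w\in M),\qquad\psi(w)=+\infty\quad(w\notin M).$$
Since $-w_i(0^+)=\operatorname{ess\,sup}(-w_i)$, this functional is convex and lower semicontinuous.

Let $\mathcal I$ be one of the operators $\int_0^t$ and $\int_t^1$, and let $\mathcal I^*$ be the other. For $F_0,F_1\in C^\kappa(Q\times Q\times[0,1])$, $\kappa\ge1$, set
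$$\mathcal Fw=F_0(w,\mathcal Iw,t)+\mathcal I^*F_1(w,\mathcal Iw,t).$$
This operator has a Lipschitz constant $\beta$ on $H_Q$. We assume:

(i) there is a Lipschitz function $w^*\in M$ with $0\in\mathcal Fw^*+\partial\psi(w^*)$;

(ii) there is $c_0$ such that $\xi\in\mathcal Fw+\partial\psi(w)$ implies $\langle\xi,w-w^*\rangle\ge0$ and $\|w-w^*\|\le c_0\|\xi\|$.

Fix $0<\tau\le1/(2\beta)$, and let $\operatorname{prox}g$ be the minimizer of $\frac12\|w-g\|^2+\tau\psi(w)$. The first lemma is Tseng's argument [13] with perturbations.

LEMMA 2.1. *There is $\rho<1$ with the following property. Given $w\in H_Q$ and $a,\bar a\in H$, put*
$$\bar w=\operatorname{prox}(w-\tau a),\qquad w^+=\bar w-\tau(\bar a-a), \tag{2.1}$$
*and let $\varepsilon=\|a-\mathcal Fw\|$, $\bar\varepsilon=\|\bar a-\mathcal F\bar w\|$. Then*
$$\|\bar w-w^*\|\le\tfrac32\|w-w^*\|+\tau\varepsilon,\qquad\|w^+-w^*\|\le\rho\|w-w^*\|+3\tau(\varepsilon+\bar\varepsilon).$$

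Proof. The map prox is nonexpansive and $w^*=\operatorname{prox}(w^*-\tau\mathcal Fw^*)$. This gives the first bound.

Suppose next that $\varepsilon=\bar\varepsilon=0$. Put $d=w-\bar w$ and $d'=\tau(\mathcal Fw-\mathcal F\bar w)$, so that $\|d'\|\le\|d\|/2$. Then $\xi=(d-d')/\tau$ belongs to $\mathcal F\bar w+\partial\psi(\bar w)$, and $w^+=w-\tau\xi$. By (ii), $\langle\xi,w-w^*\rangle\ge\langle\xi,d\rangle$. Therefore
$$\|w^+-w^*\|^2\le\|w-w^*\|^2-\|d\|^2+\|d'\|^2\le\|w-w^*\|^2-\tfrac34\|d\|^2 .$$
Also by (ii), $\|w-w^*\|\le(1+3c_0/(2\tau))\|d\|$. Together these give a contraction factor $\rho<1$.

In general, the perturbations move $\bar w$ by at most $\tau\varepsilon$, and hence move $w^+$ by at most $\frac52\tau\varepsilon+\tau\bar\varepsilon$. ■

LEMMA 2.2. *In the notation of Lemma 2.1, let $g=w-\tau a$. Suppose that $\hat w\in M$ satisfies*
$$\psi(\hat w)=\psi(\bar w),\qquad\langle g-\bar w,\hat w-\bar w\rangle=0,\qquad\|\hat w-\bar w\|\le\|w-\bar w\|. \tag{2.2}$$
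*Then there is $\xi\in\mathcal F\hat w+\partial\psi(\hat w)$ with*
$$\|\hat w-w^*\|+\|\xi\|\le C(\|w-w^*\|+\varepsilon).$$

Proof. We have $\zeta=(g-\bar w)/\tau\in\partial\psi(\bar w)$. The two equalities in (2.2) show that $\zeta\in\partial\psi(\hat w)$ as well. Take
$$\xi=\mathcal F\hat w+\zeta=(\mathcal F\hat w-a)+(w-\bar w)/\tau,$$
and use the inequality in (2.2) and the first bound of Lemma 2.1. ■

## 3. Restricted Range Approximation

An *operation* is an arithmetic operation, a comparison, an evaluation of $F_0$ or $F_1$, or the solution of a system of polynomial equations and inequalities of bounded size. Finding a root and finding a common tangent of two polynomial arcs are examples of the last kind. Operation counts refer to fixed degrees. Nothing is claimed about bit complexity.

The next lemma adapts the convex minorant formula of isotonic regression [14].

LEMMA 3.1. *If $g\in P_d^N$, then $\bar w=\operatorname{prox}g$ belongs to $P_d^{CdN}$, with $C$ independent of $d$, and can be computed in $O(N)$ operations. On each cell, each $\bar w_i$ is constant or equals $g_i$. The monotone coordinates are constant on the first cell.*

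Proof. The coordinates decouple. An ordinary coordinate is clipped, which adds at most $2d$ knots per cell.

For a monotone coordinate we must minimize $\frac12\|\nu-g\|^2-\tau c\,\nu(0^+)$ over nondecreasing $\nu$ with values in an interval $[a,b]$. For later use we allow $c=0$. Put
$$V(0)=0,\qquad V(s)=\tau c+\int_0^sg\quad(s>0),\qquad s(y)=\operatorname{meas}\{\nu<y\}.$$
We have $\frac12\nu^2-g\nu=\frac12b^2-gb+\int_\nu^b(g-y)\,dy$, and $s(y)>0$ exactly when $y>\nu(0^+)$. By Fubini's theorem the objective is a constant plus
$$\int_a^b\{V(s(y))-y\,s(y)\}\,dy. \tag{3.1}$$

Let $\check V$ be the greatest convex minorant of $V$. It agrees with $V$ at $0$ and $1$ and is affine on each component of $\{\check V<V\}$. Let $\nu$ be $\check V'$ clipped to $[a,b]$. For $a<y<b$, the point $s(y)$ is the least minimizer of $\check V(s)-ys$. It is therefore a contact point, and it minimizes $V(s)-ys$. Thus $\nu$ minimizes (3.1). If $c>0$, then $\check V<V$ just to the right of $0$, so $\nu$ is constant there.

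Cut $(0,1]$ into at most $dN$ arcs on which $V$ is a convex or concave polynomial. The contact set meets a convex arc in an interval, because across a gap $V$ would lie above its chord. On a concave arc, $V-\check V$ is concave and nonnegative, so it vanishes identically or has no interior zero. Hence $\check V'$ has $O(dN)$ pieces, each constant or equal to $g$. Clipping adds at most two knots.

To compute $\check V$, insert the convex arcs and the arc endpoints from left to right, keeping the current hull on a stack as in [15]. Each common tangent computation either removes the top item permanently or completes an insertion. There are thus $O(N)$ of them. ■

LEMMA 3.2. *Let $w\in P_k^N\cap H_Q$ and $g\in P_d^N$ have the same grid, and let $\bar w=\operatorname{prox}g$. In $O(N)$ operations one can find $\hat w\in M\cap P_k^{CkdN}$ satisfying (2.2). Here $C$ is independent of $k$ and $d$.*

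Proof. Consider a coordinate $i$ and a cell $T$ of $\bar w$, keeping all knots of $w$.

- If $\bar w_i$ is constant on $T$, set $\hat w_i=\bar w_i$.
- Otherwise, if $i$ is an ordinary coordinate, set $\hat w_i=w_i$.
- Otherwise, let $\hat w_i$ be the $L^2(T)$ projection of $w_i$ onto the nondecreasing functions with values between the two endpoint limits of $\bar w_i$ on $T$.

By the proof of Lemma 3.1 with $c=0$, this projection has $O(k)$ pieces of degree less than $k$. The ranges on consecutive cells are ordered, so $\hat w\in M$. In every case $\hat w_i$ is the projection of $w_i$ onto a convex set containing $\bar w_i$, which gives the inequality in (2.2).

On each cell either $\hat w_i=\bar w_i$ or $\bar w_i=g_i$, which gives the orthogonality. Finally, the monotone coordinates of $\hat w$ and $\bar w$ agree on the first cell, so $\psi(\hat w)=\psi(\bar w)$. ■

We coarsen by balancing local errors, as is usual in free-knot approximation [16]. Given $v\in P_d^N$ and $\delta>0$, set $t_0=0$. Let $t_{i+1}$ be the largest $t\le1$ for which the $L^2(t_i,t)$ distance from $v$ to the polynomials of degree less than $k$ is at most $\delta$. Let $\Pi_\delta v$ be the cellwise orthogonal projection onto these polynomials. The division of cells in the next proof is familiar from histogram approximation [17].

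LEMMA 3.3. *For every $s\in P_k^{N'}$, the function $\Pi_\delta v$ has at most $N'+\|v-s\|^2/\delta^2$ cells, and*
$$\|\Pi_\delta v-s\|\le\|v-s\|+\delta\sqrt{N'}. \tag{3.2}$$
*The cost is linear in the number of input and output cells.*

Proof. The local distance is continuous and nondecreasing in $t$, so it equals $\delta$ on every cell except possibly the last. At most $N'-1$ cells contain a knot of $s$ in their interior. On those cells,
$$\|\Pi_\delta v-s\|_T\le\|v-s\|_T+\delta .$$
On any other cell the projection fixes $s$, so $\|\Pi_\delta v-s\|_T\le\|v-s\|_T$. On such a cell we also have $\delta\le\|v-s\|_T$, unless it is the last. Summing squares gives the cell count and (3.2).

For the computation, sweep from left to right, accumulating $\int|v|^2$ and the first $k$ moments of $v$. Within an input cell the squared distance is a rational function of $t$ of bounded degree. ■

It remains to approximate $\mathcal F$. Given $w\in P_d^N\cap H_Q$, add the knots $i/n$ and split every resulting cell into $m$ equal parts. On each part, interpolate $F_0(w,\mathcal Iw,t)$ and $F_1(w,\mathcal Iw,t)$ at $\kappa d$ Chebyshev nodes. Apply $\mathcal I^*$ exactly. This produces $\tilde{\mathcal F}w\in P_{\kappa d+1}^{m(N+n)}$ in $O(m(N+n))$ operations.

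LEMMA 3.4. *With $C$ independent of $m$, $n$ and $N$,*
$$\|\tilde{\mathcal F}w-\mathcal Fw\|\le C(m^{-1}\|w-w^*\|+n^{-\kappa}).$$

Proof. Let $T$ be a cell before splitting, and put $e_T=|T|^{-1/2}\|w-w^*\|_T$. Then $e_T\le\operatorname{diam}Q$. Compare $w$ with the value of the Lipschitz function $w^*$ at the midpoint of $T$. Equivalence of norms on polynomials gives
$$|T|\max_T|\dot w|\le C(e_T+|T|).$$
Over each part of $T$, the curve $(w,\mathcal Iw,t)$ therefore has diameter at most $C(e_T+1/n)/m$.

Expand $F_i$ to degree $\kappa-1$ about a point of this curve. Along the curve the Taylor polynomial has degree less than $\kappa d$ in $t$, so interpolation reproduces it. The interpolation error is thus at most
$$Cm^{-\kappa}(e_T+1/n)^\kappa\le C(e_T/m+n^{-\kappa}).$$
Square, integrate, and use the boundedness of $\mathcal I^*$. ■

## 4. Construction of the Grids

Fix $\theta\in(0,1)$, and put $\delta_j=\theta^j$ and $n_j=\lceil\delta_j^{-2/(2\kappa+1)}\rceil$. In this section subscripts on $w$ denote iterates. Starting with $w_0=0$, step $j$ is as follows.

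1. Form (2.1) with $w=w_j$, $a=\tilde{\mathcal F}w_j$ and $\bar a=\tilde{\mathcal F}\bar w$, using $n=n_j$.
2. Output the function $\hat w_j$ of Lemma 3.2 for $g=w_j-\tau a$, together with its grid.
3. Set $w_{j+1}=\operatorname{clip}\Pi_{\delta_j}w^+$.

Let $N_j\ge n_j$ be the number of cells in the output grid, and $W_j\ge N_j$ the total number of operations in steps $0,\dots,j$. With $\xi_j$ from Lemma 2.2, put
$$\eta_j=\|\hat w_j-w^*\|+\|\xi_j\|,\qquad\sigma_N=\inf_{s\in P_k^N}\|w^*-s\|,\qquad b_N=\sigma_N+N^{-\kappa}.$$
The splines defining $\sigma_N$ are subject to no restriction on sign, monotonicity or knot positions.

THEOREM 4.1. *Assume (i)–(ii). If $m$ is large enough and $(1+\rho)/2<\theta<1$, then:*

*(a) $\eta_j\le Cb_N$ whenever $1\le N\le N_j/C$;*

*(b) for every $N$ there is a $j$ with $\eta_j\le Cb_N$, $N_j\le CN$ and $W_j\le CN\log(2N)$;*

*(c) if $\sigma_N=O(N^{-s})$ with $0<s\le\kappa$, then $\eta_j=O(\delta_j^{2s/(2s+1)})$ and $W_j=O(\delta_j^{-2/(2s+1)})$. In particular, $\eta_j=O(W_j^{-s})$.*

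Proof. Put $e_j=\|w_j-w^*\|$ and
$$\mathcal K_j^2=\min_{N\ge1}\{b_N^2+\delta_j^2N\}.$$
The quotient $\mathcal K_j/\delta_j$ is nondecreasing, so $\mathcal K_{j+1}\ge\theta\mathcal K_j$. Considering $N$ below and above $\delta_j^{-2/(2\kappa+1)}$ separately, we find
$$n_j^{-2\kappa}+\delta_j^2n_j\le3\mathcal K_j^2. \tag{4.1}$$

Only two degrees occur as inputs to Lemma 3.4, and neither depends on $j$. That lemma and the first bound of Lemma 2.1 give $\varepsilon+\bar\varepsilon\le C(e_j/m+n_j^{-\kappa})$, with $C$ independent of $m$. Let $\rho_1=(1+\rho)/2$. For large $m$ we obtain
$$\|w^+-w^*\|\le\rho_1e_j+C\mathcal K_j .$$

For any $s\in P_k^N$, (3.2) gives
$$e_{j+1}\le\|w^+-w^*\|+2\|s-w^*\|+\delta_j\sqrt N. \tag{4.2}$$
Choose $N$ attaining $\mathcal K_j$, and $s$ with $\|s-w^*\|\le b_N$. Then $e_{j+1}\le\rho_1e_j+C\mathcal K_j$, and so
$$\frac{e_{j+1}}{\mathcal K_{j+1}}\le\frac{\rho_1}{\theta}\,\frac{e_j}{\mathcal K_j}+C .$$
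Since $\rho_1<\theta$, it follows that $e_j\le C\mathcal K_j$.

With the same $s$, Lemma 3.3 shows that $w_{j+1}$ has at most $C\mathcal K_j^2/\delta_j^2$ cells. By (4.1), the monotonicity of $\mathcal K_j/\delta_j$ and Section 3, a bound of this form also holds for $N_j$ and for the cost of step $j$. Lemma 2.2 now gives
$$\eta_j^2+\delta_j^2N_j\le C_1\mathcal K_j^2\le C_1(b_N^2+\delta_j^2N)\quad\text{for all }N. \tag{4.3}$$

Taking $N\le N_j/C_1$ proves (a).

For (b), take the first $j$ with $\delta_j^2N\le b_N^2$. Then $\mathcal K_j^2\le2b_N^2\le C\delta_j^2N$; the last inequality follows from minimality if $j>0$, and from $b_N\le b_1$ if $j=0$. Hence every step up to $j$ costs $O(N)$. Since $b_N\ge N^{-\kappa}$, we also have $j\le C\log(2N)$.

For (c), choosing $N=\lceil\delta_j^{-2/(2s+1)}\rceil$ gives $\mathcal K_j\le C\delta_j^{2s/(2s+1)}$. The bounds for the costs of the steps then form a geometric series. ■

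Since $w^*$ is Lipschitz, (c) always applies with $s=1$. Thus $\eta_j\to0$.

THEOREM 4.2. *Assume (i)–(ii). Suppose that $F_0,F_1$ are analytic near $Q\times Q\times[0,1]$, and that $w^*$ is analytic on each of finitely many closed intervals covering $[0,1]$. In step $j$ use $k=\kappa=m(j+1)$ and $n=1$, and in forming $\tilde{\mathcal F}$ split each cell into $md^2$ parts. If $\rho<\theta<1$ and $m$ is large enough, then*
$$\|w_j-w^*\|+\eta_j\le C\theta^j .$$
*The function $\Pi_{\delta_j}w^+$ has a bounded number of cells, so $w_{j+1}$ is described by $O(j+1)$ numbers. Moreover, $N_j$ grows at most polynomially in $j$.*

Proof. By Markov's inequality, the curve $(w,\mathcal Iw,t)$ has diameter at most $C/m$ over each part, uniformly in $d$. For large $m$, Cauchy's estimates bound the Taylor remainder in the proof of Lemma 3.4 by $C4^{-\kappa}$. The Lebesgue constant is $O(\log(2\kappa d))$, and $d\le\kappa^2+1$. Hence $\varepsilon+\bar\varepsilon\le C2^{-\kappa}\le C\theta^j$.

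Polynomial approximation converges geometrically on each analytic piece of $w^*$. For large $m$ there is therefore $s\in P_k^{N_0}$, with $N_0$ fixed, such that $\|s-w^*\|\le C\theta^j$.

The estimates in Lemmas 2.1, 2.2 and 3.3 do not depend on the degrees. Thus (4.2) gives $e_{j+1}\le\rho e_j+C\theta^j$, and so $e_j+\eta_j\le C\theta^j$. Lemma 3.3 then bounds the number of cells of $\Pi_{\delta_j}w^+$. Each construction leading from this function to $\hat w_{j+1}$ multiplies the number of cells by at most a polynomial in the degree. ■

## 5. Control and State Error

We apply Section 4 with the following choices. The monotone coordinates are those of $\nu$, and $c=-K_s(x_0,0)$. The box $Q$ has sides $[0,R]$ for $\lambda$, $[-R,0]$ for $\nu$, and $[-R,R]$ for all other coordinates. Here $R\ge1+\sup|w^*|$, where $w^*$ is the value of $w$ at the solution.

For Method I, take $w=(r,\lambda,\nu)$ and
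$$\mathcal Fw=\Big(x_0-x+\int_0^t(Ax+Bu),\ -K_c(u),\ Y(z)\Big), \tag{5.1}$$
where $z$ minimizes $h$ pointwise. An evaluation of $F_0$ or $F_1$ includes this finite-dimensional minimization, as does an evaluation of the dual integrand.

For Method II, take $w=(v,u,p,\lambda,\nu)$, $x=x_0+\int_0^tv$, and
$$\ell=f+p\cdot(v-Ax-Bu)+\lambda\cdot K_c(u)-\nu\cdot(\nabla_xK_s\,v+\partial_tK_s),$$
$$\mathcal Fw=\Big(\ell_v+\int_t^1\ell_x,\ \ell_u,\ -\ell_p,\ -\ell_\lambda,\ -\ell_\nu\Big). \tag{5.2}$$
The unknown $(x,\lambda,\nu)$ of the method is read off from $\hat w_j$.

In both cases step $j$ yields an element of the finite element space of order $k$ on the output grid. Let $z_j$ be its associated pair and $E_j$ its error in cost. For Method I, let $E_N^{\rm opt}$ be the infimum of $E$ over the spaces of order $k$ on all grids with at most $N$ cells.

| Result | Methods | Further hypothesis | Bound for $\lVert z_j-z^*\rVert+E_j^{1/2}$ |
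|---|---|---|---|
| 1 | I, II | none | $C(\sigma_N+N^{-\kappa})$ for $N\le N_j/C$ |
| 2 | I | none | $C\big((E_N^{\rm opt})^{1/2}+N^{-\kappa}\big)$ for $N\le N_j/C$ |
| 3 | I, II | (S) | $CW_j^{-k}$, hence also $CN_j^{-k}$ |
| 4 | I, II | (An) | $C\theta^j$ |

### Assumptions

All four results use the convexity hypotheses of Section 1 and the following.

(A1) $f,K_c,K_s\in C^{\kappa+2}$ and $A,B\in C^\kappa$ for an integer $\kappa\ge1$.

(A2) $K_s(x_0,0)<0$. The solution has multipliers satisfying (1.3), (1.4) and $\gamma(\lambda^*,\nu^*)=0$. The functions $\dot x^*,u^*,\dot q^*,\lambda^*,\nu^*$ are Lipschitz on $(0,1)$.

(A3) For each $t\in[0,1]$, the rows of $\nabla K_c(u^*(t),t)$ and $\nabla_xK_s(x^*(t),t)B(t)$ belonging to binding constraints are together linearly independent.

The regularity in (A2) is that of Result 3 in [2]. Hager [4] derives it from strict feasibility and uniform independence. The further hypotheses are:

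(S) $\kappa\ge k$, and $(\dot q^*,\lambda^*,\nu^*)$ for Method I, or $(\dot x^*,\lambda^*,\nu^*)$ for Method II, belongs to $W^{k,\infty}$ on each cell of some finite partition.

(An) The data are analytic, and $w^*$ is piecewise analytic as in Theorem 4.2.

The algorithm is not given these partitions. No hypothesis limits the number of times a constraint becomes binding.

THEOREM 5.1. *Assume (A1)–(A3). Run the algorithm as in Theorem 4.1 for Results 1–3, and as in Theorem 4.2 for Result 4. For all large $j$, the output is admissible and the bounds in the table hold under the hypotheses listed there. For every large $N$, the bounds of Results 1 and 2 are reached at a step with $N_j\le CN$ and $W_j\le CN\log N$.*

Result 3 gives the order of Results 5 and 11 of [2] on a computed grid, at linear cost and without finite alternation. For piecewise linear multipliers it gives order $2$, where Results 4 and 10 of [2] give $3/2$. By Result 2, any order up to $2\kappa$ that the error in cost of Method I attains on some sequence of grids is attained on the computed grids.

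The proofs rest on two lemmas. Write $\Delta w=w-w^*$, and similarly for other variables. Put $G^*=\nabla_xK_s(x^*,t)$ and $\Gamma(t)=-\lambda\cdot K_c(u^*)\ge0$, so that $\int\Gamma\le\gamma$.

LEMMA 5.2. *For all multipliers $(\lambda,\nu)$ and almost every $t$,*
$$|\Delta\lambda|+|\Delta\nu|\le C\Big\{|\nabla K_c(u^*)^T\Delta\lambda-B^TG^{*T}\Delta\nu|+\Gamma+\gamma+\int_t^1|\Delta\nu|\Big\}.$$

Proof. By compactness and (A3), there is $\epsilon>0$ such that the rows belonging to constraints with value at least $-\epsilon$ are independent, uniformly in $t$. It therefore suffices to bound the components belonging to the other constraints.

For such a control constraint, $\lambda_i^*(t)=0$ and $0\le\lambda_i(t)\le\Gamma(t)/\epsilon$.

Such a state constraint stays below $-\epsilon/2$ on $T=[t,t+\epsilon']\cap[0,1]$, where $\epsilon'>0$ is fixed. On $T$, the function $\nu_i^*$ is constant and $\nu_i$ increases by at most $2\gamma/\epsilon$. Hence
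$$|\Delta\nu_i(t)|\le|\Delta\nu_i(s)|+2\gamma/\epsilon\qquad(s\in T).$$
If $1\in T$, take $s=1$. Otherwise average over $T$. ■

LEMMA 5.3. *Every unknown $w$ of Method I, whether or not it lies in $H_Q$, satisfies*
$$\|\operatorname{clip}w-w^*\|^2\le CE(w).$$

Proof. We may assume $E\le1$, because the left side is bounded. Put $D(t)=h(z^*(t))-\min h$. Then $E=\gamma+\int D$.

By (1.3)–(1.4), $\nabla h(z^*)$ vanishes when $w=w^*$. Since $h$ is affine in the multipliers,
$$\nabla_xh(z^*)=\Delta r+A^T\Delta q-(\dot S+SA)^T\Delta\nu,$$
$$\nabla_uh(z^*)=B^T\Delta q+\nabla K_c(u^*)^T\Delta\lambda-B^TS^T\Delta\nu .$$
Let $\chi=|\nabla h(z^*)|$. Lemma 5.2 and $|\Delta q(t)|\le\int_t^1|\Delta r|$ give
$$|\Delta w|\le C\Big\{\chi+\Gamma+E+\int_t^1|\Delta w|\Big\}. \tag{5.3}$$

On the unit ball about $z^*(t)$, the Hessian of $h$ is at most $\Omega=C(1+|\Delta\lambda|)$. A step of length $\min(1,\chi/\Omega)$ against the gradient shows that $D\ge\frac12\chi\min(1,\chi/\Omega)$. Thus
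$$\chi\le2D+\sqrt{2\Omega D}\le C\big(D+\sqrt D+\sqrt{|\Delta\lambda|D}\big).$$
Insert this in (5.3) and absorb the last term by Young's inequality:
$$|\Delta w|\le C\Big\{\sqrt D+D+\Gamma+E+\int_t^1|\Delta w|\Big\}.$$

Gronwall's inequality gives $\int_0^1|\Delta w|\le C\sqrt E$. With $\Theta=D+\Gamma+E$, we conclude that $|\Delta w|\le C(\sqrt\Theta+\Theta)$. Hence
$$|\operatorname{clip}w-w^*|^2\le\min(|\Delta w|,\operatorname{diam}Q)^2\le C\Theta .$$
Finally, $\int\Theta\le2E$. ■

**Proof of Result 1 for Method I.** By the implicit function theorem, the minimizer of $h$ is a $C^\kappa$ function of $(r,q,\lambda,\nu,t)$ for $\lambda\ge0$. So (5.1) has the form required in Section 2.

At $w^*$ the minimizer is $z^*$, and $L(w^*)=J(z^*)$. By (1.1),
$$\langle\mathcal Fw^*,w\rangle+\psi(w)=\gamma(\lambda,\nu)\qquad(w\in M). \tag{5.4}$$
The right side is least at $w^*$, which proves (i).

Let $z$ be associated with $w\in M$. Using $z$ as a competitor in the definition of $L(w')$, we get
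$$L(w')\le J(z)-\langle\mathcal Fw,w'\rangle-\psi(w')\qquad(w'\in M),$$
with equality for $w'=w$. Take $w'=w^*$. For $\xi\in\mathcal Fw+\partial\psi(w)$ it follows that
$$E(w)\le\langle\mathcal Fw,\Delta w\rangle+\psi(w)-\psi(w^*)\le\langle\xi,\Delta w\rangle .$$
Together with Lemma 5.3, this proves (ii). Together with (1.5), it gives
$$\|z_j-z^*\|+E_j^{1/2}\le C\eta_j. \tag{5.5}$$
Now apply Theorem 4.1(a) and (b). ■

**Proof of Result 1 for Method II.** The operator (5.2) has the required form by (A1). Its first three blocks vanish at $w^*$ by (1.3), (1.4) and the state equation. Hence (5.4) holds again, and (i) follows.

To prove (ii), let $\xi=\mathcal Fw+\zeta$ with $\zeta\in\partial\psi(w)$. On $M$ we have $\Lambda=\int\ell\,dt-\psi$. The first two blocks of $\mathcal F$ form the gradient of $\int\ell$ in $(v,u)$, and the others form minus its gradient in $\mu$. Uniform convexity of $\Lambda(\cdot,\mu)$ and the affine dependence of $\ell$ on $\mu$ give
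$$\langle\mathcal Fw,\Delta w\rangle+\psi(w)-\psi(w^*)\ge\Lambda(z,\mu^*)-\Lambda(z^*,\mu)+\tfrac\alpha2\|\Delta z\|^2\ge\gamma+\tfrac\alpha2\|\Delta z\|^2 .$$

Let a prime denote the first three blocks. Adding $\operatorname{sign}\zeta_i$ to each of these coordinates of $w^*$ produces a point of $M$. The subgradient inequality at this point yields
$$\langle\zeta,\Delta w\rangle\ge\psi(w)-\psi(w^*)+\int|\zeta'| .$$
Consequently
$$\langle\xi,\Delta w\rangle\ge\gamma+\tfrac\alpha2\|\Delta z\|^2+\int|\zeta'|. \tag{5.6}$$
This proves the first part of (ii).

Put $\omega^2=\|\xi\|^2+\langle\xi,\Delta w\rangle$. The residual $\mathcal R=(\mathcal Fw)'=\xi'-\zeta'$ is uniformly bounded on $H_Q$. From $|\mathcal R|^2=\mathcal R\cdot\xi'-\mathcal R\cdot\zeta'$ we get $|\mathcal R|^2\le|\xi'|^2+C|\zeta'|$. By (5.6), $\|\mathcal R\|\le C\omega$. The third block of $\mathcal R$ is $Ax+Bu-v$, so the function
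$$\Theta=|\mathcal R|+|\Delta x|+|\Delta u|+|\Delta v|$$
satisfies $\|\Theta\|\le C\omega$.

Subtracting the first two blocks at $w$ and at $w^*$ gives
$$|\Delta p-G^{*T}\Delta\nu|\le C\Big\{\Theta+\int_t^1(\Theta+|\Delta\mu|)\Big\},\qquad|\nabla K_c(u^*)^T\Delta\lambda-B^T\Delta p|\le C\Theta .$$
By Lemma 5.2,
$$|\Delta\mu|\le C\Big\{\Theta+\|\Theta\|+\Gamma+\gamma+\int_t^1|\Delta\mu|\Big\}.$$
Both $\Gamma$ and $\gamma$ are uniformly bounded on $M$, so $\|\Gamma\|^2+\gamma^2\le C\gamma\le C\omega^2$. Gronwall's inequality gives $\|\Delta\mu\|\le C\omega$. Thus $\|\Delta w\|^2\le C(\|\xi\|^2+\|\xi\|\,\|\Delta w\|)$, which completes the proof of (ii).

Now take $(x,\lambda,\nu)$ from $\hat w_j$. By (5.6), $\gamma\le\eta_j^2$. Equation (1.4) determines $u$ as a $C^\kappa$ function of $(x,p,\lambda,t)$. Substituting this function and $p=G^T\nu-q$ turns (1.3) into
$$\dot q=\Phi(q,x,\dot x,\lambda,\nu,t),\qquad q(1)=0, \tag{5.7}$$
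with $\Phi\in C^\kappa$.

The functions $(x,\dot x,\lambda,\nu)$ are uniformly bounded and lie within $C\eta_j$ of their optimal values in $L^2$. As long as $|\Delta q|\le1$, Gronwall's inequality gives $|\Delta q|\le C\eta_j$. For large $j$, the solution of (5.7) therefore exists on all of $[0,1]$, and the triple is admissible. Its associated pair $z_j$ is uniformly bounded and satisfies $\|z_j-z^*\|\le C\eta_j$.

Let $\mu$ be the resulting multiplier. The first variation of $\Lambda(\cdot,\mu)$ vanishes at $z_j$. Since $\lambda$ and the mass of $d\nu$ are uniformly bounded, Taylor's formula gives
$$E_j=\gamma+\Lambda(z^*,\mu)-\Lambda(z_j,\mu)\le\gamma+C\big(\|z_j-z^*\|^2+\max|\Delta x|^2\big)\le C\eta_j^2 .$$
So (5.5) holds for Method II as well, and Theorem 4.1(a) and (b) apply. The index chosen in (b) tends to infinity with $N$, so its output is admissible for large $N$. ■

**Proof of Result 2.** If $w\in P_k^N$, then $\operatorname{clip}w\in P_k^{C_2N}$ for a fixed integer $C_2$. Lemma 5.3 therefore gives
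$$\sigma_{C_2N}^2\le CE_N^{\rm opt}.$$
Apply Result 1, and its statement on cost, with $C_2N$ in place of $N$. ■

**Proof of Result 3.** For Method I, (S) says that $w^*$ is piecewise $W^{k,\infty}$. For Method II, differentiating (5.7) along the solution gives this regularity for $q^*$, and hence for $p^*$ and $u^*$. In either case, adding the breakpoints to a uniform grid shows that $\sigma_N=O(N^{-k})$. This grid is used only for comparison. The result follows from (5.5) and Theorem 4.1(c). ■

**Proof of Result 4.** Analytic data make $F_0$ and $F_1$ analytic near their compact domain. For Method I this uses the analytic implicit function theorem. The proof of (5.5) did not involve the degree, so Theorem 4.2 gives the result. ■

REMARK 5.4. The higher order spaces of [2] require $\nu$ to be continuous on $(0,1)$. For $k\ge2$ this can be arranged by at most doubling the number of cells. To the right of each jump, on a subinterval of the cell of length at most $\delta_j^2$, replace $\nu$ by the linear function joining its left limit at the jump to its value at the other end.

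Monotonicity and $\nu(0^+)$ are preserved, and $\nu$ changes by $O(\delta_j^2)$ in $L^1$ and by $O(\delta_j)$ in $L^2$. Thus $\gamma$, and the dual value of Method I, change by $O(\delta_j^2)$. The final estimate for Method II used only $\gamma$ and the $L^2$ error. Hence (5.5) holds with $\eta_j+\delta_j$ in place of $\eta_j$. Since $\delta_j\le\mathcal K_j$ and $\delta_j=\theta^j$, all four results remain valid.
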